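\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\tY}{\tilde{\mathcal{Y}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathsf{err}_T}

\title{Robust Online Classification with Hidden Gaps:\\ From Two Symbols to Many}
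\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online classification from noisy labels when the quality of each observation is
hidden from the learner. Under a Tsybakov condition with parameter $\alpha$, Wu, Grama and
Szpankowski obtained risk $\tilde\Theta(T^{1-\alpha})$ for general noise kernels with
\emph{known} Hellinger gaps, whatever the observation alphabet. For a Bernoulli kernel, they
showed that hiding the gaps leaves the exponent unchanged. We prove that this conclusion extends
to all kernels on two symbols and fails on every larger alphabet. With $M$ symbols and $K$
hypotheses, the worst-case minimax risk is
\[
 \Theta\big(T\,(\log K/T)^{1/S_M}\big),\qquad
 S_M=\sum_{j=0}^{M-1}\Big(\frac{1-\alpha}{\alpha}\Big)^{j}.
\]
For $\alpha=1/2$ the exponent of $T$ is $1-1/M$. For $\alpha<1/2$, an alphabet of
$O(\log\log T)$ symbols already forces \emph{linear} risk with two hypotheses. A parallel
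hierarchy holds for $L^1$ gaps, and both are instances of one formula that covers general
constraints on the hidden gaps. The lower bound is a cascade in which poorer observations forge
the evidence carried by better ones. The matching upper bound rests on a geometric inequality
showing that each stage of any such cascade uses up a dimension.
\end{abstract}

\noindent\textbf{Keywords:} online classification, noisy labels, Tsybakov noise, Hellinger
divergence, minimax lower bounds

\section{Introduction}

Labels collected over time rarely have uniform quality, and their quality is seldom recorded. A
learner may know that very poor observations are rare without knowing which ones they are. This
paper determines what that ignorance costs when the features are adversarial and the predictions
are scored against the \emph{true} labels.

We work in the framework of \citet{wgs23}. For each feature and true label, a \emph{noise kernel}
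specifies a convex set of distributions over an alphabet of $M$ symbols, and an adversary picks
the law of the observation from that set. The difficulty of a round is measured by its
\emph{gap}, the squared Hellinger distance between the sets of different labels. Suppose that
for each $r$, at most $ATr^{\alpha/(1-\alpha)}$ of the $T$ rounds have gap below $r$. If the gaps
are known, the worst-case risk of a finite class is $\tilde\Theta(T^{1-\alpha})$, with no
dependence on $M$ \citep[Section 4.3]{wgs23}. The same authors treat unknown gaps for binary
label flips, with the condition imposed on the bias of the flips. They obtain
$\tilde\Theta(T^{2(1-\alpha)/(2-\alpha)})$, which is also the rate when the biases are known
\citep[Section 4.4]{wgs23}.

These two results suggest a common strengthening: the known-gap rate for general kernels,
without knowing the gaps. The following example shows why this is impossible.

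\begin{example}\label{ex:three}
Let $\alpha=1/2$, so that the known-gap rate is $\sqrt T$. A sensor reports a symbol in
$\{0,1,2\}$. Under label $1$, it reports $1$ with probability about $T^{-1/3}$, reports $2$ with
probability $T^{-2/3}$, and otherwise reports $0$. Under label $0$, a \emph{fair} sensor always
reports $0$, while a \emph{poor} sensor may report $0$ or $1$. The two gaps are of order
$T^{-1/3}$ and $T^{-2/3}$. The adversary may therefore use about $T^{2/3}$ fair rounds and
$T^{1/3}$ poor rounds, followed by noiseless ones. Over $T^{2/3}$ rounds, label $1$ produces
about $T^{1/3}$ ones. Under label $0$, the poor rounds are just numerous enough to forge them.
The learner must wait for a $2$, and makes $\Omega(T^{2/3})$ mistakes in the meantime.
\end{example}

No observation in this example is an outlier. Even a poor round is informative, and no admissible
distribution is compatible with both labels. The example raises two questions: (i) can a larger
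alphabet make matters worse; and (ii) can a more intricate kernel make matters worse on the
\emph{same} alphabet?

To pose them, we let the kernel sets depend on a \emph{level} $r\in(0,1]$. The sets at level $r$
have gap at least $r$, and they grow as $r$ decreases, just as in the Bernoulli model of
\citet{wgs23}. We call this a \emph{graded kernel}. The learner knows the graded kernel and the
constraint on the number of low-level rounds, but never sees the level of a round. Gaps are
measured either in squared Hellinger distance or in $L^1$ distance, which generalizes the bias of
a flip. Section~\ref{sec:pre} gives the formal definitions.

\subsection{Results and Techniques}

Our first result gives the exact rate for every alphabet. Put $\beta=(1-\alpha)/\alpha$. Let
$\kappa=1$ for Hellinger gaps and $\kappa=2$ for $L^1$ gaps.

\begin{theorem}[Informal]\label{intro:1}
Fix $M\ge2$ and $0<\alpha<1$. Over graded kernels on $M$ symbols and classes of size $K\le2^T$,
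the worst-case minimax risk is
\[
 \Theta\Big(T\Big(\frac{\log K}{T}\Big)^{1/S_M}\Big),\qquad
 S_M=1+\kappa(\beta+\beta^2+\dots+\beta^{M-1}).
\]
\end{theorem}

For $M=2$, the exponents of $T$ are $1-\alpha$ and $2(1-\alpha)/(2-\alpha)$. Thus each rate of
\citet{wgs23} is the first term of a strictly increasing sequence. At $\alpha=1/2$, the two
sequences are $\frac12,\frac23,\frac34,\dots$ and $\frac23,\frac45,\frac67,\dots$. The lower
bound uses binary labels and an oblivious adversary. The upper bound allows multi-class labels,
feature-dependent kernels and an adaptive adversary.

The constant in the lower bound is absolute, so $M$ may grow with $T$. This identifies the best
guarantee that does not depend on the alphabet.

\begin{theorem}[Informal]\label{intro:2}
Fix $K\ge2$ and allow arbitrary finite alphabets. If $\alpha\le1/2$, the worst-case risk is
$\Theta(T)$. If $\alpha>1/2$, it is $\Theta(T^{(1-\alpha)/\alpha})$ for Hellinger gaps and
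$\Theta(T^{2(1-\alpha)})$ for $L^1$ gaps. These rates are reached with $O(\log\log T)$ symbols
when $\alpha\ne1/2$, and with $O(\log T)$ symbols when $\alpha=1/2$.
\end{theorem}

The lower bounds iterate Example~\ref{ex:three}: a third grade of sensor forges the symbol $2$,
a fourth forges the symbol $3$, and so on. The main difficulty is to show that nothing else does
better, since a graded kernel may have infinitely many distinct levels even on three symbols.
Theorem~\ref{thm:geo} shows that mixing the levels can shrink the gap through at most $M-1$
scales. Its proof extracts one new linearly independent vector at each scale.

Mixtures of levels also describe the risk of an individual kernel.

\begin{theorem}[Informal]\label{intro:3}
Take any graded kernel with binary labels that does not depend on the features. Let $W$ be the
largest $v$ for which levels, mixed in proportions that the adversary can afford for $v$ rounds,
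bring the two labels within squared Hellinger distance $(\log K)/v$. Then the worst risk over
classes of size $K$ is $\Theta(\min\{T,W\})$, with absolute constants.
\end{theorem}

\paragraph{General Budgets, Infinite Classes and Fixed Kernels.}
Theorem~\ref{thm:main} replaces the power law by a general budget on low-level rounds.
Corollary~\ref{cor:ldim} shows that \emph{every} binary class of finite positive Littlestone
dimension has worst-case exponent $1-1/S_M$. Section~\ref{sec:ext} also shows that the hard
kernel need not be tuned to the horizon.

\subsection{Related Work}

Online classification with bounded random label flips goes back to \citet{bps09}, and
\citet{dktz24} study efficient algorithms for halfspaces. General kernels, soft gaps and the
unknown-gap Bernoulli model are due to \citet{wgs23}; see also \citet{wgs24}.\footnote{The arXiv
entry of \citet{wgs23} is also listed under the title \emph{Robust Online Denoising: Sharp
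Hellinger and Margin Rates}. We did not have access to a text with that title. Section numbers and
rates quoted here refer to the version named in the bibliography.} The condition on the gaps
comes from batch classification \citep{tsy04}; see \citet{hwx26} for recent work there.
\citet[Theorem 2]{ak25} bound the cumulative Hellinger error of online estimation for
convex-set-valued models by $\log(2K/\delta)$. By the triangle inequality, this already gives
$O(\log(K/\delta)/\gamma)$ mistakes under a uniform gap $\gamma$. We therefore claim no novelty
for removing logarithmic factors when the gaps are known. Our contribution is the polynomial cost
of hiding them, together with its exact exponent.

Tests between convex sets originate with \citet{lecam73} and \citet{birge83}. We build ours by
the variational method of \citet{gjn15}, clipped as in \citet{huber65}, with an added penalty for
low levels. \citet{baraud24} also forms posteriors from pairwise tests. The closest precedent for
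our lower bound is \citet{vpj26}, who show that contamination can cause jumps in testing
complexity when the evidence lies in a rare symbol. This resembles one step of our cascade. In our
setting the forging rounds must themselves keep the labels separated, which is what creates the
hierarchy. The count of one dimension per step is in the spirit of facial reduction
\citep{bw81}, where the number of steps likewise determines an exponent \citep{sturm00}. We use no
result from that theory.

\section{Problem Formulation and Preliminaries}\label{sec:pre}

Let $\mathcal X$ be a feature set and $\mathcal Y$ a finite label set. The observation alphabet
is $\tY=\{0,\dots,k\}$, where $k=M-1\ge1$. We write $e_j$ for the point mass at $j$ and $u$ for
the uniform distribution. For nonnegative vectors $p,q$ indexed by $\tY$, put
\[
 |p|=\sum_j p[j],\qquad H^2(p,q)=\sum_j\big(\sqrt{p[j]}-\sqrt{q[j]}\big)^2,\qquad
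 L^1(p,q)=\|p-q\|_1 .
\]
Throughout, $(D,\kappa)$ is either $(H^2,1)$ or $(L^1,2)$, and each statement covers both cases
unless we say otherwise. The distance between two sets is the infimum over pairs of their
elements. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant
that may vary between occurrences.

For probability vectors, $H^2$ is subadditive over products and
$H^2\le L^1\le 2\sqrt{H^2}$. In particular,
\begin{equation}\label{eq:HD}
 H^2(p,q)\ge D(p,q)^\kappa/4 .
\end{equation}
We also use the following bounds, valid for $s,t\ge0$ with $s+t>0$:
\begin{equation}\label{eq:tri}
 \frac{(s-t)^2}{2(s+t)}\le(\sqrt s-\sqrt t)^2\le\frac{(s-t)^2}{s+t}.
\end{equation}

\begin{definition}\label{def:graded}
A \emph{graded kernel} $\cK$ assigns to each $\x\in\mathcal X$, $y\in\mathcal Y$ and $r\in(0,1]$
a nonempty closed convex set $\cQ_y^{\x}(r)$ of distributions over $\tY$, such that
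\begin{enumerate}
 \item $\cQ_y^{\x}(r)\subset\cQ_y^{\x}(r')$ whenever $r'\le r$;
 \item $D(\cQ_y^{\x}(r),\cQ_{y'}^{\x}(r))\ge r$ whenever $y\ne y'$.
\end{enumerate}
It is \emph{homogeneous} if the sets do not depend on $\x$, and \emph{binary} if
$\mathcal Y=\{0,1\}$.
\end{definition}

\begin{example}
The unknown-gap model of \citet[Section 4.4]{wgs23} is the binary homogeneous kernel on two
symbols given by $\cQ_y(r)=\{\lambda e_y+(1-\lambda)u: r\le\lambda\le1\}$. It is graded for
$D=L^1$.
\end{example}

\begin{definition}
A \emph{budget} is a nondecreasing, left-continuous function $\sN:(0,1]\to[0,\infty)$ that tends
to $0$ at $0$. Levels $\lambda_1,\dots,\lambda_T\in(0,1]$ are \emph{admissible} if
\[
 \forall r\in(0,1],\qquad \#\{t\le T:\lambda_t<r\}\le\sN(r).
\]
\end{definition}

Rounds at level $1$ use no budget. The learner knows $T$, $\cK$, $\sN$ and a class
$\cH\subset\mathcal Y^{\mathcal X}$. The adversary fixes $h^*\in\cH$, and round $t$ runs as follows:
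\begin{enumerate}
 \item The adversary reveals $\x_t$, whose true label is $y_t=h^*(\x_t)$.
 \item The learner outputs $\hat y_t$.
 \item The adversary privately chooses $\lambda_t$ and $\tp_t\in\cQ_{y_t}^{\x_t}(\lambda_t)$.
 \item The learner observes $\ty_t\sim\tp_t$.
\end{enumerate}
The adversary may adapt to the past, provided that its levels are always admissible. Let
$\err=\sum_{t\le T}1\{\hat y_t\ne y_t\}$. The \emph{minimax risk} $\tilde r_T(\cH,\cK,\sN)$ is the
infimum over randomized learners of the supremum of $\E[\err]$ over adversaries. For $K\ge2$, let
$R_T(M,K,\sN)$ be its supremum over all $\mathcal X$ and $\mathcal Y$, all graded kernels on $M$
symbols, and all classes with $|\cH|\le K$.

\begin{definition}
A \emph{mixture} for $(\x,y)$ is a finitely supported probability measure $\mu$ on pairs
$(\lambda,P)$ with $P\in\cQ_y^{\x}(\lambda)$. We write $\bar\mu=\E_\mu[P]$ and
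$F_\mu(r)=\Pr_\mu[\lambda<r]$.
\end{definition}

The mixtures for $(\x,y)$ form a convex set, and both $\bar\mu$ and $F_\mu$ are linear in $\mu$.

\paragraph{Penalized Tests and Their Aggregation.}
Our upper bounds use two tools, whose proofs are in Appendix~\ref{app:tools}. The first converts
a gap between inexpensive mixtures into a test that applies to all mixtures.

\begin{lemma}\label{lem:test}
Fix $\x$, labels $y\ne y'$ and $0<\theta\le2$. Let $\mu$ and $\nu$ range over mixtures for
$(\x,y)$ and $(\x,y')$, respectively. Let $c$ be a $[0,\infty]$-valued cost that is convex on each
of these two sets. Suppose that $H^2(\bar\mu,\bar\nu)\ge\theta$ whenever $c(\mu),c(\nu)\le1$. Then
there is $f:\tY\to(0,\infty)$ such that, for all $\mu$ and $\nu$,
\[
 \langle\bar\mu,f\rangle\le1-\theta/4+3\theta c(\mu),\qquad
 \langle\bar\nu,1/f\rangle\le1-\theta/4+3\theta c(\nu).
\]
\end{lemma}

We regard $f_{y,y'}=f$ as evidence against $y$, and $f_{y',y}=1/f$ as evidence against $y'$. Call
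a family of positive functions \emph{reciprocal} if $f_{y,y'}f_{y',y}\equiv1$ for all $y,y'$. In
particular, $f_{y,y}\equiv1$. Algorithm~\ref{alg} aggregates such a family. It reduces to Bayes'
rule when the functions are likelihood ratios.

\begin{algorithm}[h]
\caption{Predictor via Reciprocal Tests}\label{alg}
Set $w_1(h)=1/|\cH|$ for all $h\in\cH$\;
\For{$t=1,\dots,T$}{
 Receive $\x_t$, and set $\pi_t[y]=\sum_{h:\,h(\x_t)=y}w_t(h)\big/\sum_h w_t(h)$\;
 Predict $\hat y_t\in\arg\max_y\pi_t[y]$\;
 Fix a reciprocal family $(f^t_{y,y'})$, then receive $\ty_t$\;
 Set $E_t[y]=\sum_{y'}\pi_t[y']f^t_{y,y'}(\ty_t)$ and $w_{t+1}(h)=w_t(h)/E_t[h(\x_t)]$\;
}
\end{algorithm}

\begin{lemma}\label{lem:agg}
In Algorithm~\ref{alg}, let
\[
 G=\sum_{t=1}^T\sum_{y\ne y_t}\pi_t[y]\big(1-\langle\tp_t,f^t_{y_t,y}\rangle\big).
\]
Then $\E[e^G]\le|\cH|$. Hence $\E[G]\le\log|\cH|$, and $G\le\log(|\cH|/\delta)$ with probability
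at least $1-\delta$. The same holds if $\cH$ is a finite set of experts whose labels depend on
$\x_1,\dots,\x_t$, provided that on every realization some expert is correct in all rounds.
\end{lemma}

We write $\omega_t=1-\pi_t[y_t]$. A mistake implies $\pi_t[y_t]\le1/2$, so
\begin{equation}\label{eq:omega}
 \err\le2\sum_{t=1}^T\omega_t .
\end{equation}

\section{The Binary Label Case}\label{sec:binary}

We start with a binary homogeneous graded kernel $\cK$, on any finite alphabet. Fix an integer
$d\ge1$. Call $v>0$ \emph{confusing} if there are mixtures $\mu$ and $\nu$, for labels $0$ and $1$,
such that
\begin{equation}\label{eq:confusing}
 \max\{F_\mu(r),F_\nu(r)\}\le\frac{\sN(r)}v\ \ \text{for all }r\in(0,1],
 \qquad H^2(\bar\mu,\bar\nu)\le\frac dv .
\end{equation}
Any positive number below a confusing number is confusing. Mixtures at level $1$ show that $d/2$
is confusing. Let $W=W(\cK,\sN,d)$ be the supremum of the confusing numbers.

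Recall that $\mathsf{Ldim}(\cH)\ge d$ means that $\cH$ realizes every root-to-leaf path of some
complete binary tree of depth $d$ whose internal nodes carry features. For example, the class of
all $2^d$ binary functions on $d$ points has this property.

\begin{theorem}\label{thm:binary}
Let $\cK$ be a binary homogeneous graded kernel. Then
\begin{align*}
 \tilde r_T(\cH,\cK,\sN)&\ge\min\{T,W\}/128 &&\text{if }\mathsf{Ldim}(\cH)\ge d,\\
 \tilde r_T(\cH,\cK,\sN)&\le\min\{T,64W\} &&\text{if }|\cH|<2^{d+1}.
\end{align*}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:binary}}

The budget must hold on every realization, whereas a mixture respects it only on average. The
next lemma bridges the two. It is a discrete form of a classical bound of \citet{daniels45}.

\begin{lemma}\label{lem:daniels}
Let $\lambda_1,\dots,\lambda_n$ be independent copies of a finitely supported variable
$\lambda\in(0,1]$ with $\Pr[\lambda<r]\le\sN(r)/v$ for all $r$. Then they are admissible with
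probability at least $1-n/v$.
\end{lemma}

\begin{proof}
Let $l_1>\dots>l_J$ be the support of $\lambda$. Put $g_j=\Pr[\lambda\le l_j]$ and
$n_j=\#\{t\le n:\lambda_t\le l_j\}$. Given $n_1,\dots,n_j$, the count $n_{j+1}$ is binomial with
parameters $n_j$ and $g_{j+1}/g_j$. So $n_j/g_j$ is a nonnegative martingale with mean $n$. By
Doob's maximal inequality, with probability at least $1-n/v$ we have $n_j\le vg_j$ for all $j$.
On this event, $\#\{t:\lambda_t<r\}\le v\Pr[\lambda<r]\le\sN(r)$ for every $r$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $v$ be confusing, with witnesses $\mu,\nu$, and put $n_0=\min\{T,v\}$. Fix a learner. Choose
a uniformly random path $\sigma\in\{0,1\}^d$ in a shattered tree, and let $h^*$ realize it.

If $n_0<16d$, present the first $\min\{T,d\}$ nodes of the path once each, at level $1$. Each
prediction is wrong with probability $1/2$, which gives at least $n_0/32$ expected mistakes.

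Otherwise put $\ell=\lfloor n_0/(8d)\rfloor$ and $n=\ell d$, so that $n_0/16\le n\le n_0/8$.
Couple $(\lambda^0,P^0)\sim\mu$ and $(\lambda^1,P^1)\sim\nu$ so that both levels are
nondecreasing functions of one uniform variable. Set $\lambda=\min\{\lambda^0,\lambda^1\}$. Then
\[
 \Pr[\lambda<r]=\max\{F_\mu(r),F_\nu(r)\}\le\sN(r)/v ,
\]
and $P^y\in\cQ_y(\lambda)$ for both $y$, because the sets are nested.

Draw independent copies $(\lambda_t,P_t^0,P_t^1)$ for $t\le n$, independently of $\sigma$. Split
these rounds into $d$ epochs of length $\ell$. In epoch $i$, present the $i$th node of the path
and use $\tp_t=P_t^{\sigma_i}$. After round $n$, use level $1$.

Condition on $\sigma_1,\dots,\sigma_{i-1}$ and on all rounds before epoch $i$. Then $\sigma_i$ is
uniform, and the observations of the epoch are i.i.d.\ from $\bar\mu$ or from $\bar\nu$ according
to its value. The two joint laws have squared Hellinger distance at most $\ell d/v\le1/8$, and
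hence total variation distance at most $1/2$. Every prediction in the epoch is therefore wrong
with probability at least $1/4$.

By Lemma~\ref{lem:daniels}, the levels fail to be admissible with probability at most $1/8$. That
event accounts for at most $n/8$ of the expected mistakes in the first $n$ rounds. Thus some path
and some admissible realization of the triples force at least $n/4-n/8\ge n_0/128$ expected
mistakes. Let $v$ increase to $W$.
\end{proof}

\begin{proof}[Proof of the upper bound]
The bound $T$ is trivial, so assume $W<\infty$. Take $v>W$ and put $\theta=d/v\le2$. Define the
convex cost
\[
 c(\mu)=\inf\{s\ge0:\ vF_\mu(r)\le s\,\sN(r)\text{ for all }r\}.
\]
Since $v$ is not confusing, Lemma~\ref{lem:test} applies. Run Algorithm~\ref{alg} with
$f_{0,1}=f$ and $f_{1,0}=1/f$.

Fix a realization of the game and a label $y$, and let $\Omega_y=\sum_{t:y_t=y}\omega_t$. If
$\Omega_y>0$, let $\mu_y$ put mass $\omega_t/\Omega_y$ on $(\lambda_t,\tp_t)$ for each round with
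$y_t=y$. This is a mixture for $y$. Admissibility and $\omega_t\le1$ give
$F_{\mu_y}\le\sN/\Omega_y$, so $c(\mu_y)\le v/\Omega_y$. The contribution of these rounds to $G$ is
\[
 \Omega_y\big(1-\langle\bar\mu_y,f_{y,1-y}\rangle\big)\ge\theta\Omega_y/4-3\theta v .
\]
If $\Omega_y=0$, the contribution is zero and the same lower bound holds. Summing over $y$ and
using \eqref{eq:omega} gives $G\ge\theta\,\err/8-6\theta v$. By Lemma~\ref{lem:agg},
$\E[G]\le\log|\cH|\le2d=2\theta v$. Hence $\E[\err]\le64v$. Let $v$ decrease to $W$.
\end{proof}

\section{Reduction to a Dimension Count: General Kernels}\label{sec:general}

Theorem~\ref{thm:binary} leaves a geometric question: how close can mixtures for different labels
be? We answer it in this section. The answer also handles multi-class labels and
feature-dependent kernels.

A \emph{chain} is a sequence $1=r_0\ge r_1\ge\dots\ge r_k>0$. Its length is tied to the alphabet
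through $k=M-1$. From now on, $\epsilon=2^{-16}$.

\subsection{The Gap Between Mixtures}

\begin{theorem}\label{thm:geo}
Let $\cK$ be a graded kernel on $M=k+1$ symbols. Let $\mu,\nu$ be mixtures for $(\x,y)$ and
$(\x,y')$, where $y\ne y'$. If a chain satisfies
\[
 \max\{F_\mu(r_j),F_\nu(r_j)\}\le\epsilon\,r_{j-1}\qquad(1\le j\le k),
\]
then $D(\bar\mu,\bar\nu)>\epsilon\,r_k$.
\end{theorem}

The shift of index is essential. The mass below level $r_j$ may be of order $r_{j-1}$, far more
than is needed to erase a gap of $r_j$. So no single one of the $k$ hypotheses implies the
conclusion by a robustness argument. We show instead that erasing the gap at any scale requires a
new direction in $\mathbb R^M$.

\begin{proof}
Put $p=\bar\mu$, $q=\bar\nu$ and $m=p+q$. Suppose for contradiction that
$D(p,q)\le\epsilon r_k$. Choose $r_M\in(0,r_k]$ no larger than any level in the supports of $\mu$
and $\nu$. Define the tails and slices of $\mu$ by
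\[
 a_0=p,\qquad a_j=\E_\mu[P\,1\{\lambda<r_j\}],\qquad b_j=a_{j-1}-a_j\qquad(1\le j\le M).
\]
Define $a_j'$ and $b_j'$ from $\nu$ in the same way. Then $a_M=a_M'=0$ and
$|b_1|,|b_1'|\ge1-\epsilon$. For $i\le j$, the slice $b_i$ lies in the convex cone generated by
$\cQ_y^{\x}(r_j)$, and $b_i'$ lies in the cone generated by $\cQ_{y'}^{\x}(r_j)$. Write
\[
 m_j=\sum_{i\le j}(b_i+b_i')=m-a_j-a_j' .
\]
Inequalities between vectors are coordinatewise.

We work in the space $U$ of vectors that vanish outside the support of $m$, so $\dim U\le M$.
Choose a norm and a sequence of scales as follows:
\[
 \|w\|^2=\sum_{i:\,m[i]>0}\frac{w[i]^2}{m[i]},\quad\rho_j=\sqrt{r_j}\quad\text{if }D=H^2;
 \qquad\quad \|w\|=\|w\|_1,\quad\rho_j=r_j\quad\text{if }D=L^1 .
\]
Set $\tau=1/20$ and $\eta=1/160$, and note that $2\epsilon\le\eta^2$. In both cases,
\begin{equation}\label{eq:small}
 \|p-q\|\le\eta\rho_k,\qquad\quad
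 \|w\|\le\eta\rho_{j-1}\ \text{ if }0\le w\le a_j\text{ or }0\le w\le a_j'\quad(1\le j\le M).
\end{equation}
For $L^1$ this is immediate. For $H^2$, the first bound follows from \eqref{eq:tri}. The second
follows from $\|w\|^2\le|w|\le\epsilon r_{j-1}$, which uses $w\le m$.

Call $(z_1,\dots,z_j)$ \emph{spread} if, for every $i\le j$,
\[
 z_i\in\{b_i,b_i'\}\qquad\text{and}\qquad \operatorname{dist}(z_i,U_{i-1})\ge\tau\rho_{i-1},
\]
where $U_i=\operatorname{span}(z_1,\dots,z_i)$ and $U_0=\{0\}$. The sequence $(b_1)$ is spread,
because $\|b_1\|\ge|b_1|/\sqrt2\ge\tau$. In the Hellinger case this uses Cauchy--Schwarz and
$|m|=2$. We prove three claims about a spread sequence $(z_1,\dots,z_j)$.

\begin{claim}\label{cl:coef}
If $w=\sum_{i\le j}t_iz_i$, then $\max_i|t_i|\le\|w\|/(\tau\rho_{j-1})$.
\end{claim}

Let $\zeta=\|w\|/(\tau\rho_{j-1})$. Since $\|w\|\ge|t_j|\operatorname{dist}(z_j,U_{j-1})$, we have
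$|t_j|\le\zeta$. If $j\ge2$, then \eqref{eq:small} gives
$\tau\rho_{j-1}\le\|z_j\|\le\eta\rho_{j-2}$. Consequently,
\[
 \|w-t_jz_j\|\le\zeta\tau\rho_{j-1}+\zeta\|z_j\|\le2\zeta\eta\rho_{j-2}\le\zeta\tau\rho_{j-2}.
\]
Claim~\ref{cl:coef} follows by induction on $j$.

\begin{claim}\label{cl:perturb}
If $\max_{i\le j}|t_i|\le1/2$, there are nonnegative $\hat p,\hat q\in U$ with
\[
 \hat p-\hat q=(p-a_j)-(q-a_j')+\sum_{i\le j}t_iz_i,\qquad
 \frac{m_j}2\le\hat p+\hat q\le\frac{3m_j}2,\qquad D(\hat p,\hat q)\ge\frac{r_j}6 .
\]
\end{claim}

Start from $\sum_{i\le j}b_i$ and $\sum_{i\le j}b_i'$. For each $i$, if $z_i=b_i$, multiply the
term $b_i$ by $1+t_i$. Otherwise multiply the term $b_i'$ by $1-t_i$. Call the resulting sums
$\hat p$ and $\hat q$. They have the first two properties, and
$|\hat p|,|\hat q|\ge(1-\epsilon)/2\ge1/3$. Their normalizations $p^\circ$ and $q^\circ$ belong
to $\cQ_y^{\x}(r_j)$ and $\cQ_{y'}^{\x}(r_j)$, so $D(p^\circ,q^\circ)\ge r_j$. The third property
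now follows from
\[
 H^2(\hat p,\hat q)=\big(\sqrt{|\hat p|}-\sqrt{|\hat q|}\big)^2
   +\sqrt{|\hat p|\,|\hat q|}\,H^2(p^\circ,q^\circ),
 \qquad \|p^\circ-q^\circ\|_1\le\frac{2\|\hat p-\hat q\|_1}{|\hat p|}.
\]

\begin{claim}\label{cl:extend}
If $j<M$, the sequence extends to a spread sequence of length $j+1$.
\end{claim}

Suppose not. Let $w,w'\in U_j$ be nearest points to $b_{j+1},b_{j+1}'$, so that both distances
are less than $\tau\rho_j$. Since $0\in U_j$, we have
$\|w\|\le2\|b_{j+1}\|\le2\eta\rho_{j-1}$, and likewise for $w'$. By Claim~\ref{cl:coef}, the
coefficients of $w$ and $w'$ have absolute value at most $2\eta/\tau=1/4$. In particular,
$w+w'\le m_j/2$.

Put $\xi=a_j-w$ and $\xi'=a_j'-w'$. Since $a_j=b_{j+1}+a_{j+1}$, and likewise for $a_j'$,
\eqref{eq:small} gives $\|\xi\|,\|\xi'\|\le(\tau+\eta)\rho_j$. Apply Claim~\ref{cl:perturb} to
the coefficients of $w-w'$. Then $\hat p-\hat q=p-q-\xi+\xi'$, and so
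\begin{equation}\label{eq:close}
 \max\{\|\hat p-\hat q\|,\ \|\xi+\xi'\|\}\le(2\tau+3\eta)\rho_j\le\rho_j/8 .
\end{equation}
For $D=L^1$, this already contradicts $D(\hat p,\hat q)\ge r_j/6$. For $D=H^2$, we bound
$(\sqrt{\hat p}-\sqrt{\hat q})^2$ at each coordinate in the support of $m$.
\begin{enumerate}
 \item Where $m_j\ge m/3$, we have $\hat p+\hat q\ge m/6$. By \eqref{eq:tri}, the term is at most
 $6(\hat p-\hat q)^2/m$.
 \item Where $m_j<m/3$, we have $\xi+\xi'=m-m_j-(w+w')\ge m-3m_j/2\ge m/2$. The term is at most
 $\hat p+\hat q\le m/2\le2(\xi+\xi')^2/m$.
\end{enumerate}
Summing and using \eqref{eq:close} gives
\[
 H^2(\hat p,\hat q)\le6\|\hat p-\hat q\|^2+2\|\xi+\xi'\|^2\le r_j/8 .
\]
This again contradicts Claim~\ref{cl:perturb}, and proves Claim~\ref{cl:extend}.

We therefore obtain a spread sequence $(z_1,\dots,z_M)$. Its vectors are linearly independent, so
they span $U$. Write $q-p=\sum_it_iz_i$. By \eqref{eq:small} and Claim~\ref{cl:coef},
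$|t_i|\le\eta/\tau\le1/2$. Claim~\ref{cl:perturb} with $j=M$ now gives $\hat p=\hat q$ and
$D(\hat p,\hat q)\ge r_M/6>0$, a contradiction.
\end{proof}

\subsection{From Mixtures to Predictors}

Every chain now yields a risk bound.

\begin{theorem}\label{thm:upper}
Fix a graded kernel on $M=k+1$ symbols, a finite class $\cH$ and a chain. There is a
deterministic predictor such that, for every budget $\sN$ and every $\delta\in(0,1)$, with
probability at least $1-\delta$,
\[
 \err\le C\bigg(\sum_{j=1}^{k}\frac{\sN(r_j)}{r_{j-1}}+\frac{\log(|\cH|/\delta)}{r_k^\kappa}\bigg).
\]
The expectation $\E[\err]$ obeys the same bound with $\delta=1$. If $r_1=\dots=r_k=r$, the sum
can be replaced by $\sN(r)/r$.
\end{theorem}

\begin{proof}
Let $\phi(\lambda)=\max_{1\le j\le k}1\{\lambda<r_j\}/r_{j-1}$, and take the linear cost
$c(\mu)=\E_\mu[\phi(\lambda)]/\epsilon$. If $c(\mu)\le1$, then
$F_\mu(r_j)\le\epsilon r_{j-1}$ for all $j$. By Theorem~\ref{thm:geo} and \eqref{eq:HD},
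Lemma~\ref{lem:test} applies to every feature and every pair of labels, with
$\theta=(\epsilon r_k)^\kappa/4$. Applying it once per unordered pair gives a reciprocal family
for each feature. Run Algorithm~\ref{alg}, using the family of $\x_t$ in round $t$.

The point mass at $(\lambda_t,\tp_t)$ is a mixture for $(\x_t,y_t)$. Hence, for each $y\ne y_t$,
\[
 1-\langle\tp_t,f^t_{y_t,y}\rangle\ge\theta/4-3\theta\phi(\lambda_t)/\epsilon .
\]
Multiply by $\pi_t[y]$, sum over $y\ne y_t$ and $t$, and use \eqref{eq:omega}. This gives
\[
 \err\le\frac{8G}{\theta}+\frac{24}{\epsilon}\sum_{t=1}^T\phi(\lambda_t).
\]
By admissibility, the last sum is at most $\sum_j\sN(r_j)/r_{j-1}$. If $r_1=\dots=r_k=r$, then
$\phi(\lambda)\le1\{\lambda<r\}/r$, so the sum is at most $\sN(r)/r$. Lemma~\ref{lem:agg}
completes the proof.
\end{proof}

This proof also works if some kernel sets are empty, that is, if high levels are unavailable for
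some features or labels.

\subsection{Characterization for General Budgets}

Define
\begin{equation}\label{eq:V}
 V_M(\sN,d)=\inf_{1=r_0\ge\dots\ge r_k>0}\
 \max\Big\{\frac{\sN(r_1)}{r_0},\ \frac{\sN(r_2)}{r_1},\ \dots,\
 \frac{\sN(r_k)}{r_{k-1}},\ \frac d{r_k^\kappa}\Big\}.
\end{equation}
This number lies between $d$ and $\max\{\sN(1),d\}$. Our main result says that it governs the
worst-case risk.

\begin{theorem}\label{thm:main}
Let $M,K\ge2$ and $d=\lfloor\log_2K\rfloor$. For every horizon and every budget,
\[
 \frac1{256}\min\{T,V_M(\sN,d)\}\le R_T(M,K,\sN)\le\min\{T,\ C M\,V_M(\sN,d)\}.
\]
The lower bound is attained by a binary homogeneous kernel. For such kernels, the factor $M$ can
be dropped from the upper bound.
\end{theorem}

The missing ingredient is the cascade that generalizes Example~\ref{ex:three}.

\begin{proposition}\label{prop:cascade}
For all $M$, $\sN$ and $d$, there is a binary homogeneous graded kernel $\cK$ on $M$ symbols
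with $W(\cK,\sN,d)\ge V_M(\sN,d)/2$.
\end{proposition}

\begin{proof}
Put $v=V_M(\sN,d)/2$. Define $s_0=1$ and
\[
 s_j=\max\{r\in(0,1]:\sN(r)\le v\,s_{j-1}\}\qquad(1\le j\le k).
\]
The maxima exist because $\sN$ is left-continuous and tends to $0$ at $0$. The recursion is
monotone and $s_1\le s_0$, so $(s_j)$ is a chain. For this chain, the first $k$ terms of
\eqref{eq:V} are at most $v$. The last term must therefore be at least $2v$. Together with the
maximality of each $s_{j+1}$, this gives
\begin{equation}\label{eq:greedy}
 2s_k^\kappa\le d/v,\qquad\quad \sN(r)>v\,s_j\ \text{ for }r>s_{j+1}\quad(0\le j<k).
\end{equation}

\emph{The kernel for $D=H^2$.} Let $p$ be the distribution on $\tY$ whose tails are
$\sum_{i\ge j}p[i]=s_j$. For $r>s_1$, set $\cQ_0(r)=\{e_0\}$ and $\cQ_1(r)=\{e_k\}$. For
$r\le s_1$, let $j\in\{1,\dots,k\}$ be the largest index with $s_j\ge r$, and set
\[
 \cQ_0(r)=\operatorname{conv}\{e_0,\dots,e_{j-1}\},\qquad
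 \cQ_1(r)=\operatorname{conv}\{p,e_k\}.
\]
These sets are nested. Every element of $\cQ_1(r)$ puts mass at least $r$ on symbols that no
element of $\cQ_0(r)$ uses. Thus the $H^2$ gap at level $r$ is at least $r$, and the $L^1$ gap is
at least $2r$.

\emph{The mixtures.} Let $\nu$ be the point mass at $(s_1,p)$. To define $\mu$, draw $Z\sim p$
and put $Z'=Z\cdot1\{Z<k\}$. Let $\mu$ be the law of $(s_{Z'+1},e_{Z'})$. This is a mixture for
label $0$. It forges every symbol except $k$, so
\[
 \bar\nu-\bar\mu=s_k(e_k-e_0).
\]
If $r\le s_k$, then $F_\mu(r)=F_\nu(r)=0$. Otherwise $s_{j+1}<r\le s_j$ for some $0\le j<k$. In
that case $s_{Z'+1}<r$ implies $Z\ge Z'\ge j$, so $F_\mu(r)\le s_j$. Also
$F_\nu(r)=1\{r>s_1\}\le s_j$, since $r>s_1$ forces $j=0$. By \eqref{eq:greedy}, both are at most
$\sN(r)/v$. Finally,
\[
 H^2(\bar\mu,\bar\nu)\le\|\bar\mu-\bar\nu\|_1=2s_k\le d/v .
\]
Hence $v$ is confusing.

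\emph{The kernel for $D=L^1$.} Apply the map $P\mapsto P/2+(e_0+e_k)/4$ to all the sets and
mixtures above. This halves $L^1$ distances, so the gap at level $r$ is at least $r$. The levels
are unchanged. The new means differ by $s_k/2$ at the symbols $0$ and $k$ and agree elsewhere.
Each mean has mass at least $1/4$ at each of these two symbols. By \eqref{eq:tri} and
\eqref{eq:greedy}, their squared Hellinger distance is at most $s_k^2\le d/v$. Again $v$ is
confusing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, apply Theorem~\ref{thm:binary} to the kernel of
Proposition~\ref{prop:cascade} and the class of all binary functions on $d$ points. The general
upper bound follows from Theorem~\ref{thm:upper}, whose bound has $M$ terms, and from
$\log K\le2d$.

Now let $\cK$ be binary and homogeneous. Take any chain, let $V$ be its maximum in \eqref{eq:V},
and put $v=4V/\epsilon^2$. Mixtures that satisfy the first condition in \eqref{eq:confusing} have
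$F_\mu(r_j),F_\nu(r_j)\le\epsilon r_{j-1}$. By Theorem~\ref{thm:geo} and \eqref{eq:HD},
\[
 H^2(\bar\mu,\bar\nu)>\epsilon^2r_k^\kappa/4\ge d/v .
\]
So $v$ is not confusing. It follows that $W\le4V_M(\sN,d)/\epsilon^2$, and
Theorem~\ref{thm:binary} gives the last assertion.
\end{proof}

\begin{remark}
The dependence on $M$ comes from hiding the levels. If $\lambda_t$ is revealed, the learner can
discard the rounds below a fixed level $r$, as in \citet[Section 4.3]{wgs23}. To do so, use
$f^t\equiv1$ in those rounds. In the other rounds, use Lemma~\ref{lem:test} with
$\theta=r^\kappa/4$ and with the cost that is $0$ if $F_\mu(r)=0$ and $\infty$ otherwise. By
Lemma~\ref{lem:agg}, the risk is at most $\sN(r)+32\log K/r^\kappa$. Optimizing over $r$ gives
$C\,V_2(\sN,d)$ on \emph{every} alphabet.
\end{remark}

\section{Tight Bounds under the Tsybakov Condition}\label{sec:tsy}

Fix $A\ge1$ and $0<\alpha<1$. For the rest of the paper, let\footnote{\citet{wgs23} impose the
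condition only for $r\le1/2$. It then holds on $(0,1]$ with $A$ replaced by
$\max\{A,2^{1/\beta}\}$. Rescaling the levels by a constant likewise changes only $A$.}
\[
 \beta=\frac{1-\alpha}{\alpha},\qquad \sN(r)=AT\,r^{1/\beta},\qquad
 S_M=1+\kappa\sum_{j=1}^{M-1}\beta^j .
\]

\subsection{Alphabets of Fixed Size}

The following is the precise form of Theorem~\ref{intro:1}.

\begin{corollary}\label{cor:power}
If $M,K\ge2$ and $d=\lfloor\log_2K\rfloor\le T$, then
\[
 \frac1{256}\,T\Big(\frac dT\Big)^{1/S_M}\le R_T(M,K,\sN)\le CAM\,T\Big(\frac dT\Big)^{1/S_M}.
\]
\end{corollary}

\begin{proof}
Suppose that all terms in \eqref{eq:V} are at most $v$ for some chain. Then
$r_j\le(v\,r_{j-1}/(AT))^\beta$, and by induction
\begin{equation}\label{eq:rj}
 r_j\le\Big(\frac v{AT}\Big)^{\beta+\dots+\beta^j}.
\end{equation}
The last term requires $d\le v\,r_k^\kappa$, so $(v/(AT))^{S_M}\ge d/(AT)$. Conversely, let $v$
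give equality here. Then $v\le AT$, and equality in \eqref{eq:rj} defines a chain for which all
terms equal $v$. Therefore
\begin{equation}\label{eq:Vpower}
 V_M(\sN,d)=A^{1-1/S_M}\,T\,(d/T)^{1/S_M}.
\end{equation}
Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Alphabets of Unbounded Size}

Let $S_\infty=\lim_MS_M$. This equals $1+\kappa\beta/(1-\beta)$ if $\alpha>1/2$, and is infinite
otherwise.

\begin{corollary}\label{cor:large}
If $K\ge2$ and $d=\lfloor\log_2K\rfloor\le T$, then
\[
 \frac1{256}\,T\Big(\frac dT\Big)^{1/S_\infty}\le\sup_MR_T(M,K,\sN)
 \le CA\,T\Big(\frac dT\Big)^{1/S_\infty}.
\]
For fixed $\alpha$, the lower bound is attained within a factor $e$ with $M=O(\log\log T)$ if
$\alpha\ne1/2$, and with $M=O(\log T)$ if $\alpha=1/2$.
\end{corollary}

\begin{proof}
The lower bound follows by letting $M\to\infty$ in Corollary~\ref{cor:power}. The bound for a
given $M$ is within a factor $e$ of this limit once $1/S_M-1/S_\infty\le1/\log T$. The difference
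decays geometrically in $M$ if $\beta\ne1$, and is at most $1/M$ if $\beta=1$.

The upper bound is trivial when $\alpha\le1/2$. Otherwise, the last part of
Theorem~\ref{thm:upper} bounds the risk by $C(ATr^{1/\beta-1}+d/r^\kappa)$ for every $M$. Take
$r=(d/T)^{1/(\kappa+1/\beta-1)}$.
\end{proof}

For $\alpha>1/2$, the exponent $1-1/S_\infty$ equals $(1-\alpha)/\alpha$ when $\kappa=1$, and
$2(1-\alpha)$ when $\kappa=2$. This proves Theorem~\ref{intro:2}.

\section{Extensions to Fixed Classes and Fixed Kernels}\label{sec:ext}

So far the hard class was chosen freely, and the hard kernel depended on $T$. We now fix each of
them in advance.

\paragraph{Infinite Classes.} The exponent is the same for all nontrivial Littlestone classes.

\begin{corollary}\label{cor:ldim}
Let $\cH\subset\{0,1\}^{\mathcal X}$ have Littlestone dimension $d$, where $1\le d\le T$. With
the supremum taken over graded kernels on $M$ symbols,
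\[
 \frac1{256}\,T\Big(\frac dT\Big)^{1/S_M}\le\sup_{\cK}\tilde r_T(\cH,\cK,\sN)
 \le CAM\,T\Big(\frac{d\log_2(T+1)}T\Big)^{1/S_M}.
\]
\end{corollary}

\begin{proof}
The lower bound combines Theorem~\ref{thm:binary}, Proposition~\ref{prop:cascade} and
\eqref{eq:Vpower}. For the upper bound, we use the experts of \citet[Section 3.1]{bps09}. There
are at most $\sum_{i\le d}\binom Ti\le\min\{2^T,(T+1)^d\}$ of them. Their labels depend only on
the features seen so far. For every $h\in\cH$ and every feature sequence of length $T$, one of
them agrees with $h$ in all rounds. By the last part of Lemma~\ref{lem:agg}, the proof of
Theorem~\ref{thm:upper} applies to these experts. Optimize the chain using \eqref{eq:Vpower}.
\end{proof}

\paragraph{One Kernel for All Horizons.}
If the kernel may depend on the features, one instance attains Corollary~\ref{cor:power} for all
$T\ge d$. Use features $(n,i)$ with $n\ge1$ and $1\le i\le d$, and hypotheses
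$h_\sigma(n,i)=\sigma_i$ for $\sigma\in\{0,1\}^d$. At the features $(n,\cdot)$, place the cascade
built for horizon $n$. For $L^1$ gaps, even one homogeneous kernel attains the exponent along a
subsequence of horizons.

\begin{theorem}\label{thm:fixed}
Let $D=L^1$, and fix $M\ge2$ and $\alpha$. There is a binary homogeneous graded kernel $\cK$ on
$M$ symbols with the following property. For infinitely many $T$, every binary class with at
least two functions satisfies
\[
 \tilde r_T(\cH,\cK,\sN)\ge T^{1-1/S_M}/\log T .
\]
\end{theorem}

The proof inserts a sequence of increasingly flat cascades into the space left between the
earlier ones. The details are in Appendix~\ref{app:fixed}.

\section{Conclusion}

Known gaps determine the worst-case risk of noisy online classification without reference to the
observation alphabet. Hidden gaps do not. Each additional symbol permits one more stage of
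forgery and strictly raises the exponent, and no kernel permits more stages than that. In
particular, no guarantee that is independent of the alphabet can be sublinear when
$\alpha\le1/2$.

Three questions remain open. Our bounds for general kernels differ by a factor of order $M$. Our
choice of chain uses the budget, and we have not determined the cost of adapting to an unknown
$\alpha$. Finally, we do not know whether Theorem~\ref{thm:fixed} holds for Hellinger gaps on
every alphabet.

\appendix

\section{Omitted Proofs in Section~\ref{sec:pre}}\label{app:tools}

We use the minimax theorem of \citet{fan53} in the following form. Let $X\subset\mathbb R^M$ be
compact and convex, and let $Y$ be a convex subset of a real vector space, both nonempty. Suppose
that $\Psi:X\times Y\to\mathbb R$ is continuous and convex in its first argument, and concave in
its second. Then $\min_X\sup_Y\Psi=\sup_Y\min_X\Psi$.

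\begin{proof}[Proof of Lemma~\ref{lem:test}]
If $\theta c(\mu)\ge1/2$ for every $\mu$, then $f\equiv2$ works, because $1-\theta/4\ge1/2$.
Symmetrically, $f\equiv1/2$ works if $\theta c(\nu)\ge1/2$ for every $\nu$. So assume that each
label has a mixture with $\theta c<1/2$. It suffices to consider mixtures of finite cost, and
these form convex sets.

For $s,t\ge0$, we have
\begin{equation}\label{eq:clip}
 \min_{1/2\le g\le2}(sg+t/g)\le s+t-\tfrac12(\sqrt s-\sqrt t)^2 .
\end{equation}
To check this, assume by symmetry that $t\le s$, and that $s>0$. If $t\ge s/4$, take
$g=\sqrt{t/s}$. Otherwise take $g=1/2$. The inequality then reads $3t/2\le\sqrt{st}$, which holds.

For $g\in[1/2,2]^{\tY}$, define
\[
 \Psi(g,(\mu,\nu))=\langle\bar\mu,g\rangle+\langle\bar\nu,1/g\rangle
   -\frac\theta2\big(c(\mu)+c(\nu)\big).
\]
By \eqref{eq:clip},
\[
 \min_g\Psi\le2-\frac12H^2(\bar\mu,\bar\nu)-\frac\theta2\big(c(\mu)+c(\nu)\big)\le2-\frac\theta2,
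\]
since either one of the costs exceeds $1$ or $H^2(\bar\mu,\bar\nu)\ge\theta$. The minimax theorem
gives a single $g$ with $\Gamma_0+\Gamma_1\le2-\theta/2$, where
\[
 \Gamma_0=\sup_\mu\Big(\langle\bar\mu,g\rangle-\frac\theta2c(\mu)\Big),\qquad
 \Gamma_1=\sup_\nu\Big(\langle\bar\nu,1/g\rangle-\frac\theta2c(\nu)\Big).
\]
Both numbers lie in $[1/4,2]$, by the assumption in the first paragraph. Put
$f=\sqrt{\Gamma_1/\Gamma_0}\,g$. Then
\[
 \langle\bar\mu,f\rangle\le\sqrt{\Gamma_0\Gamma_1}+\sqrt8\cdot\frac\theta2c(\mu)
 \le1-\frac\theta4+3\theta c(\mu).
\]
The bound for $\langle\bar\nu,1/f\rangle$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
Fix a round and drop its index, with all tests evaluated at the observed symbol. The update
multiplies the total weight by $\Sigma=\sum_y\pi[y]/E[y]$. By the definition of $E[y]$,
symmetrization and the AM--GM inequality,
\[
 \Sigma=\sum_{y,y'}\pi[y]\pi[y']\frac{f_{y,y'}}{E[y]^2}
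 =\sum_{y,y'}\frac{\pi[y]\pi[y']}2\Big(\frac{f_{y,y'}}{E[y]^2}+\frac{f_{y',y}}{E[y']^2}\Big)
 \ge\sum_{y,y'}\frac{\pi[y]\pi[y']}{E[y]E[y']}=\Sigma^2 .
\]
Hence $\Sigma\le1$, and the total weight never exceeds $1$. A hypothesis or expert that is always
correct has final weight $(|\cH|\prod_tE_t[y_t])^{-1}$. So on every realization,
\[
 \prod_{t=1}^TE_t[y_t]\ge1/|\cH| .
\]
Given everything that precedes the draw of $\ty_t$, the mean of $E_t[y_t]$ is
$\bar E_t=\sum_y\pi_t[y]\langle\tp_t,f^t_{y_t,y}\rangle>0$. Therefore
$\E[\prod_tE_t[y_t]/\bar E_t]=1$, which gives $\E[\prod_t1/\bar E_t]\le|\cH|$. Finally,
$G=\sum_t(1-\bar E_t)$ and $e^{1-\bar E_t}\le1/\bar E_t$. This proves $\E[e^G]\le|\cH|$. The two
consequences follow from the inequalities of Jensen and Markov.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We work in the $k$-dimensional space of vectors on $\tY$ with sum zero, under the $L^1$ norm. We
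construct points $w$ in stages and assign a level to each, always ensuring that $u+w$ is a
distribution. Let $\cC(r)$ be the convex hull of the points of level at least $r$, and set
\[
 \cQ_0(r)=\{u\},\qquad \cQ_1(r)=u+\cC(r).
\]
We maintain the invariant $\operatorname{dist}(0,\cC(r))\ge r$ for all $r\in(0,1]$. Initially the
only point is $e_k-u$, at level $1$. Its norm is $2(1-1/M)\ge1$.

\emph{Coordinates for a new stage.} Let $\delta$ be the lowest level used so far, and let
$\cC=\cC(\delta)$. By separation, some linear functional $\ell$ of dual norm at most $1$ is at
least $\delta$ on $\cC$. Consider the functionals with dual norm less than $1$ and minimum over
$\cC$ greater than $\delta/4$. They form an open set containing $\ell/2$, so this set contains a
basis $\ell_1,\dots,\ell_k$ of the dual space. Let $g_1,\dots,g_k$ be the vectors with
$\ell_i(g_j)=1\{i=j\}$, and put
\[
 \Lambda=\sum_{i=1}^k\|g_i\|_1\ge1,\qquad \vartheta=\frac1{2M\Lambda}.
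\]
If $|\ell_i(w)|\le\vartheta$ for all $i$, then $\|w\|_1\le1/(2M)$, so $u+w$ is a distribution.

\emph{The new points.} For a horizon $T$, put $V=T^{1-1/S_M}$, $s_0=1$ and
$s_j=T^{-(\beta+\dots+\beta^j)/S_M}$. Since $\kappa=2$ and $A\ge1$,
\[
 s_k^2=1/V,\qquad \sN(s_{j+1})\ge Vs_j\quad(0\le j<k).
\]
Choose $T$ larger than all earlier horizons, and so large that
$s_1\le\min\{\delta/4,\vartheta/M\}$ and $\log T\ge128M/\vartheta^2$. Add the points
\[
 w_1=\sum_{i=1}^ks_ig_i,\qquad w_{j+1}=w_1-\vartheta g_j\quad(1\le j<k),
\]
and give $w_j$ the level $s_j$. They satisfy $|\ell_i(w_j)|\le\vartheta$ for all $i$ and $j$.

For $r>s_1$, the set $\cC(r)$ is unchanged. For $r\le s_1$, let $j$ be the largest index with
$s_j\ge r$. Then $\cC(r)$ is the convex hull of $\cC$ and $w_1,\dots,w_j$. The functional $\ell_j$
equals $s_j$ at these new points, and exceeds $\delta/4\ge s_j$ on $\cC$. So the invariant is
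preserved.

\emph{The lower bound at horizon $T$.} Let $\mu$ be the point mass at $(1,u)$. Let $\nu$ put mass
$s_j/\vartheta$ on $(s_{j+1},u+w_{j+1})$ for $1\le j<k$, and the remaining mass on $(s_1,u+w_1)$.
This is possible because $s_j/\vartheta\le1/M$ for $j\ge1$. Then $\bar\nu=u+s_kg_k$, and
\eqref{eq:tri} gives
\[
 H^2(\bar\mu,\bar\nu)\le M\Lambda^2s_k^2\le\frac M{\vartheta^2V}.
\]
For $r\le s_k$ we have $F_\nu(r)=0$. For $s_{j+1}<r\le s_j$ with $0\le j<k$, we have
\[
 F_\nu(r)\le\frac{Ms_j}{\vartheta}\le\frac{M\,\sN(r)}{\vartheta V}.
\]
Thus $v=\vartheta^2V/M$ is confusing for $d=1$, and $v\le T$. Later stages only enlarge the
sets, so $v$ remains confusing.

The lowest level falls by a factor of at least $4$ at each stage. Hence each $\cC(r)$ stops
changing after finitely many stages, and the limit is a graded kernel. A binary class with two
distinct functions has Littlestone dimension at least $1$. By Theorem~\ref{thm:binary}, its risk
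at each selected horizon is at least $v/128\ge V/\log T$. \qed

\end{document}
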